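# Exact Ex-ante Group WEF1 with Individual Envy of at Most Five Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of indivisible goods to agents who are partitioned into groups, when fairness is required both between individuals and between groups. For general additive valuations, Scarlett, Teh and Zick combined individual envy-freeness up to one good ($i$-EF1) with a $\frac13$-approximation of ex-ante group weighted envy-freeness up to one good (ex-ante $g$-WEF1). We show that the multiplicative loss can be removed entirely, at a constant additive cost to individuals. For all nonnegative additive valuations, and any number of groups of any sizes, there is a complete allocation that is exactly ex-ante $g$-WEF1 and individually envy-free up to five goods. A deterministic polynomial-time algorithm finds it, and each group runs its part using only its own members' valuations. We also show that no constant individual bound can be combined with both ex-ante $g$-WEF1 and fractional Pareto optimality. Whether five can be reduced to one remains open, but we prove that a group cannot secure this unilaterally in weighted round robin.

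## 1 Introduction

When courses are assigned to students from several programmes, or equipment to researchers from several departments, two kinds of complaint can arise. A person may envy another person, in any group. A group may also find that its members do worse, on average, than they would with another group's per-capita share.

Scarlett, Teh and Zick [10] asked whether both complaints can be answered at once. They showed that $i$-EF1 and $g$-WEF1 are compatible when the members of each group share an additive valuation. When members disagree, they let a group appraise another group's goods by the average of its members' valuations, and called the resulting notion *ex-ante* $g$-WEF1. Their Iterative Weighted Round Robin (IWRR) algorithm satisfies $i$-EF1 and meets this group requirement up to a factor of $\frac13$. They left open whether the factor can be improved.

A multiplicative loss is different in kind from the removal of a good. Under IWRR, the number of goods that must be removed to end one group's envy can grow linearly with the size of the groups (Example 2.3). One could instead let groups pick by their average valuations and divide the goods afterwards, but then a member with unusual tastes may receive nothing she wants. This leads to our question:

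> *Can groups be guaranteed exact ex-ante $g$-WEF1 while individual envy is bounded by a number of goods that does not depend on the instance?*

### 1.1 Our Contributions

We answer this question affirmatively. For nonnegative additive valuations, our *Deferred Assignment Round Robin* (DARR) algorithm returns, in polynomial time, a complete allocation that is ex-ante $g$-WEF1 and $i$-EF5 (Theorem 3.4). There is no restriction on the number or sizes of the groups, and valuations need not be normalized. The individual guarantee covers all pairs of agents, within and across groups. If the members of each group agree on a ranking of the goods, the same algorithm gives $i$-EF1 (Proposition 3.7), so it also recovers the group-common guarantee of [10].

In DARR, a group keeps a stock of goods that it has taken but not yet assigned. When a member takes a better good in place of a stocked one, the stocked good is carried into the next round, where someone must accept it. Matching duality shows that such exchanges generate enough extra utility to cover the resulting losses twice. The first payment restores the group's utility. The second builds a reserve, which allows a member who has lost about one good to pick for herself from then on.

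Section 3.1 gives two limits. Adding fractional Pareto optimality makes every constant individual bound impossible. Also, no group can unilaterally secure $i$-EF1 together with ex-ante $g$-WEF1 in weighted round robin.

We do not settle whether $i$-EF1 and exact ex-ante $g$-WEF1 can always be achieved together. In particular, our theorem does not imply the general-valuation theorem of [10].

### 1.2 Related Work

Chakraborty et al. [3] introduced WEF1 and the picking sequence that both IWRR and DARR use between groups. Conitzer et al. [4] study fairness between arbitrary subsets of agents, with one good of slack per agent. Benabbou et al. [1] study envy between fixed groups that evaluate bundles through matchings. When all members of a group jointly consume its bundle, envy cannot be bounded by a constant number of goods [9]. In our model each good is consumed by one agent.

Several papers follow [10] in seeking fairness at more than one level. Lucet et al. [8] extend ex-ante $g$-WEF1 to hierarchies, where they call it *agnostic* WEF1. They show that it may be unattainable when groups are divided into subgroups, and contrast this with the factor $\frac13$ for two levels. Deligkas et al. [5] study equal-sized groups that appraise other bundles by optimal reassignment. They obtain EF1 between groups and between all agents for restricted valuations, such as a common ranking within each group. Bu et al. [2] and Wang et al. [12] combine individual EF1 with fairness according to an allocator's valuation. To our knowledge, no earlier work combines exact ex-ante $g$-WEF1 with a constant bound on individual envy for general additive valuations.

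We use three known tools: the continuous-time view of weighted picking sequences, as in Wu, Zhang and Zhou [13]; the greedy exchange procedure of Dress and Wenzel [6]; and the dual prices of the assignment problem [11].

## 2 Preliminaries

There is a set $N$ of $n$ agents and a set $G$ of $m$ goods. The agents are partitioned into groups $T_1,\dots,T_\ell$, and group $T_k$ has weight $w_k=|T_k|$. Each agent $i$ has a nonnegative additive valuation $v_i$. For $P\subseteq N$, write $v_P=\sum_{i\in P}v_i$. We abbreviate $(H\setminus\{a\})\cup\{z\}$ by $H-a+z$.

An *allocation* $\mathcal A=(A_1,\dots,A_n)$ is a partition of all the goods. It gives group $T_k$ the bundle $B_k=\bigcup_{i\in T_k}A_i$ and the utility $U_k=\sum_{i\in T_k}v_i(A_i)$. The group's average valuation is $\overline v_{T_k}=v_{T_k}/w_k$.

**Definition 2.1.** An allocation is *individually envy-free up to $c$ goods* ($i$-EF$c$) if, for all agents $i,j$, there is $X\subseteq A_j$ with $|X|\le c$ and $v_i(A_i)\ge v_i(A_j\setminus X)$.

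The case $c=1$ is the usual EF1, which goes back to Lipton et al. [7].

**Definition 2.2** ([10])**.** An allocation is *ex-ante $g$-WEF1* if, for all distinct groups $T_k,T_{k'}$, there is $X\subseteq B_{k'}$ with $|X|\le1$ and
$$\frac{U_k}{w_k}\ge\frac{\overline v_{T_k}(B_{k'}\setminus X)}{w_{k'}},\qquad\text{or equivalently}\qquad U_k\ge\frac{v_{T_k}(B_{k'}\setminus X)}{w_{k'}}.\tag{1}$$

The term "ex-ante" refers only to how a group appraises another bundle, namely as if each good went to a uniformly random member. All our allocations are deterministic.

**The schedule.** By adding goods that are worthless to everyone, we assume that $m=Kn$ for an integer $K\ge1$. Deleting these goods afterwards preserves both fairness notions.

Group $T_k$ has a *turn* at each time $j/w_k$, for $j=0,\dots,Kw_k-1$, and takes one available good at each turn. Simultaneous turns are ordered by group index. This is the weighted round robin sequence of [3].

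*Round* $r$ consists of the turns in the time interval $[r-1,r)$, so $T_k$ has $w_k$ turns per round. Let $R_r$ be the set of goods still available after round $r$, with $R_0=G$, and let
$$\phi_i^r=\max_{g\in R_r}v_i(g)\quad(0\le r<K),\qquad \phi_i^r=0\quad(r\ge K).$$
The sequence $\phi_i^0,\phi_i^1,\dots$ is nonincreasing.

IWRR gives each turn to a member with the fewest goods, breaking ties in favour of the member with the highest value for an available good. That member takes her favourite.

**Example 2.3.** There are two groups of size $2s$, together with $2s$ popular goods and $2s$ plain goods. In $T_1$, half of the members value popular and plain goods at $11$ and $10$, and the other half at $10$ and $0$. Members of $T_2$ value them at $1$ and $0$.

Under IWRR, each group gets $s$ goods of each kind, and the popular goods of $T_1$ go to its first half. Hence $U_1=11s$, while $\overline v_{T_1}(B_2)=15.5s$. At least $3s/7$ goods must be removed from $B_2$ to end the envy. Had $T_1$ postponed its internal assignment, it could have obtained utility $20s$ from the same goods.

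## 3 Exact Group Fairness with Constant Individual Envy

### 3.1 Limits of Markets and Picking Strategies

A common route to envy guarantees is to find an integral market equilibrium. Such an allocation is *fractionally Pareto optimal* (fPO): no fractional allocation makes some agent better off and none worse off. This route cannot answer our question.

**Proposition 3.1.** *For every integer $c\ge1$, there is an instance with two groups of two agents, and a common additive valuation within each group, in which no allocation is $i$-EF$c$, ex-ante $g$-WEF1 and fPO.*

*Proof.* There are $2c+1$ small goods, each worth $1$ to everyone. There are also two large goods, each worth $h=2c+2$ to members of $T_2$ and $2h$ to members of $T_1$. Consider an ex-ante $g$-WEF1 and fPO allocation.

If $T_1$ held both large goods, then $U_2<h$ would violate (1). So a member of $T_2$ holds a large good. If a member of $T_1$ held a small good, both agents would gain by trading a fraction $\varepsilon$ of the large good for a fraction $\frac32h\varepsilon$ of the small one, for small $\varepsilon>0$. Thus $T_1$ holds at most one good, and $T_2$ holds all the small goods. Some member of $T_1$ has nothing, and some member of $T_2$ has at least $c+1$ small goods. This violates $i$-EF$c$. ∎

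We therefore work with the picking schedule. A group that follows our procedure will be protected whatever the other groups pick. The next proposition, proved in Appendix B, shows that such a guarantee must relax $i$-EF1.

**Proposition 3.2.** *There is an instance with three groups and the following property. However $T_3$ uses its turns and divides its goods, the other groups can use their turns, and give each of their members one good from each round, so that either (1) fails for $T_3$ or a member of $T_3$ envies some agent by more than one good.*

### 3.2 Deferred Assignment Round Robin

In DARR, every group runs Algorithm 1 on its own turns. We describe it for one group $T$ of size $w$, and omit the group index.

Each member $i$ eventually receives $K$ goods $x_i^1,\dots,x_i^K$. After round $r$, the state of the group is as follows.

- There is a set $P_r\subseteq T$ of *active* members, each of whom has received $r-1$ goods. The other members are *retired* and have received $r$ goods.
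- There is a *stock* $S_r$ of $|P_r|$ goods that the group has taken but not assigned.
- A subset $D_r\subseteq S_r$ consists of *recycled* goods, which were taken in round $r-1$. The other stocked goods are *fresh* and were taken in round $r$.

For a member $i$ and a good $g$, define the *shortfall* and the *adjusted value* by
$$d_i^r(g)=\begin{cases}\max\{\phi_i^r-v_i(g),\,0\}&\text{if }g\in D_r,\\0&\text{otherwise,}\end{cases}\qquad\qquad \omega_i^r(g)=v_i(g)-d_i^r(g).$$
Both are known once round $r$ has ended. The accumulated shortfall of $i$ is $L_i^r=\sum_{s=1}^r d_i^s(x_i^s)$, with $L_i^0=0$.

For a set $P$ of members and a set $S$ of $|P|$ goods, let $W^r(P,S)$ be the maximum $\omega^r$-weight of a perfect matching between them. Let
$$\operatorname{Avg}^r(P,S)=\frac1{|P|}\sum_{i\in P}\sum_{a\in S}\omega_i^r(a)$$
be the expected weight of a uniformly random perfect matching. Both quantities are $0$ if $P=\emptyset$.

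---

**Algorithm 1: DARR, as run by a group $T$**

Set $P_1=T$ and $D_1=\emptyset$. In round $1$, perform Steps 3 and 4. In each round $r=2,\dots,K$, perform Steps 1–4.

1. **Retire.** Let $Q_r=\{i\in P_{r-1}:L_i^{r-2}\ge\phi_i^{r-2}\}$ and $P_r=P_{r-1}\setminus Q_r$. Set $P\leftarrow P_{r-1}$ and $S\leftarrow S_{r-1}$. For each $i\in Q_r$:
   - choose $a\in S$ maximizing $\omega_i^{r-1}(a)+\operatorname{Avg}^{r-1}(P-i,S-a)$;
   - set $x_i^{r-1}=a$, and delete $i$ from $P$ and $a$ from $S$.

2. **Exchange.** Set $H\leftarrow S$. Process each good $a\in S\setminus D_{r-1}$ once, as follows:
   - the *candidates* are $a$, the goods in $S\setminus H$, and the goods available at the group's next unused turn;
   - choose a candidate $z$ maximizing $W^{r-1}(P_r,H-a+z)$, preferring $a$ in a tie;
   - set $H\leftarrow H-a+z$, and use the turn to take $z$ if $z\notin S$.

   Then assign $H$ to $P_r$ by a perfect matching of maximum $\omega^{r-1}$-weight. This defines $x_i^{r-1}$ for $i\in P_r$. Set $D_r=S\setminus H$.

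3. **Restock.** At each of the next $|P_r|-|D_r|$ turns, take an available good maximizing $v_{P_r}$. These goods and $D_r$ form $S_r$.

4. **Pick.** Each $i\in T\setminus P_r$ uses one turn to take her favourite available good as $x_i^r$.

After round $K$, assign $S_K$ to $P_K$ by a perfect matching of maximum $\omega^K$-weight. This defines $x_i^K$ for $i\in P_K$.

---

Step 3 protects the group: a random assignment of the stock is good enough for the active members collectively. Step 2 protects individuals by letting them replace stocked goods. A replaced good can stand in for a new pick, because the members who chose it valued it, in total, at least as highly as anything still available.

Goods cannot be recycled indefinitely, since one member might then collect many early goods and be envied by outsiders. A recycled good must therefore be assigned at the next opportunity, even at a shortfall. Step 1 stops any member from accumulating too much shortfall.

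**Proposition 3.3.** *DARR is well defined, allocates all goods, and runs in polynomial time. Each good $x_i^s$ is taken in round $s-1$ or later. In particular, for every $r$, each agent receives at most $r+1$ of the goods taken in the first $r$ rounds.*

*Proof.* Step 1 uses no turns and leaves $|S|=|P_r|$. Step 2 has at most $|P_r|\le w$ iterations, each using at most one turn, so an unused turn exists at every iteration. A good taken in Step 2 stays in $H$. The step therefore uses exactly $|H\setminus S|=|D_r|$ turns, and Steps 2–4 use exactly $w$ turns.

Every stocked good is assigned or passed to the next stock, and the last stock is assigned. Hence all goods are allocated. Goods of $S\cap D_{r-1}$ never leave $H$, so $D_r$ contains only fresh goods of $S_{r-1}$. Thus $x_i^s$ is taken in round $s-1$, $s$ or $s+1$.

Over all groups, there are at most $Kn$ exchange iterations, each with at most $Kn$ candidates. The algorithm computes $O(K^2n^2)$ maximum-weight matchings, each on at most $n$ agents. All other operations are polynomial as well. ∎

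### 3.3 General Additive Valuations

**Theorem 3.4.** *Under nonnegative additive valuations, for any number of groups of any sizes, DARR returns an allocation that is ex-ante $g$-WEF1 and $i$-EF5. More precisely, if a group $T$ follows Algorithm 1, then the following hold whatever the other groups pick.*

1. *Inequality (1) holds for $T$ towards every other group, with that group's first pick removed.*
2. *Each member of $T$ is envy-free up to five goods towards every agent who, for each $r\ge1$, receives at most $r+1$ goods from the first $r$ rounds.*

*Proof.* The first assertion follows from parts 1 and 2 and Proposition 3.3. Fix $T$, and define
$$M_r=\frac1{|P_r|}\sum_{i\in P_r}\sum_{a\in S_r}v_i(a),\qquad \Delta_r=\frac1{|P_r|}\sum_{i\in P_r}\sum_{a\in D_r}d_i^r(a),$$
with both equal to $0$ if $P_r=\emptyset$. These are the expected utility and the expected total shortfall when the stock is assigned at random. Thus $\operatorname{Avg}^r(P_r,S_r)=M_r-\Delta_r$ and $\Delta_1=0$. Set $\Delta_{K+1}=0$.

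**The exchange step.** Other groups take goods while Step 2 is in progress. The outcome is nevertheless optimal with respect to the goods that survive the round. The following lemma is proved in Appendix A.

**Lemma 3.5.** *Let $2\le r\le K$, and let $S$ and $H$ be the sets at the end of Step 2 in round $r$. Put $E=S\cup H\cup R_r$ and $C=S\cap D_{r-1}$. Then $H$ maximizes $W^{r-1}(P_r,H')$ over all sets $H'$ with $C\subseteq H'\subseteq E$ and $|H'|=|P_r|$.*

The next lemma is the key estimate. It says that the exchanges pay in advance for the expected shortfall of the goods they recycle.

**Lemma 3.6.** *In the setting of Lemma 3.5,*
$$v_i(x_i^{r-1})+d_i^{r-1}(x_i^{r-1})\ge\phi_i^r\qquad\text{for all }i\in P_r,\tag{2}$$
$$\sum_{i\in P_r}\omega_i^{r-1}(x_i^{r-1})\ge\operatorname{Avg}^{r-1}(P_r,S)+\Delta_r.\tag{3}$$

*Proof of Lemma 3.6.* We may assume $p=|P_r|>0$. Write $\omega=\omega^{r-1}$ and $x_i=x_i^{r-1}$. Note that $\omega_i(g)=v_i(g)$ for $g\in E\setminus C$.

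Consider the linear program for a maximum-weight matching between $P_r$ and $E$, in which each member and each good of $C$ is matched exactly once, and every other good at most once. This bipartite matching program has an integral optimum, so by Lemma 3.5 the matching $(x_i)$ is optimal. Duality and complementary slackness give real numbers $y_i$ and $q_g$ such that:

- $y_i+q_g\ge\omega_i(g)$ for all $i\in P_r$ and $g\in E$, with equality when $g=x_i$;
- $q_g\ge0$ for $g\in E\setminus C$;
- $q_g=0$ for $g\in E\setminus H$.

In particular, $y_i\ge v_i(g)$ for every $g\in D_r\cup R_r$. If $R_r\ne\emptyset$, this gives $y_i\ge\phi_i^r$.

Inequality (2) is trivial when $R_r=\emptyset$. Otherwise, if $x_i\notin C$, then $v_i(x_i)=y_i+q_{x_i}\ge\phi_i^r$. If $x_i\in C$, then the left side of (2) is at least $\phi_i^{r-1}\ge\phi_i^r$, by the definition of shortfall.

For (3), let $a\in D_r$. Then $y_i+q_a-\omega_i(a)=y_i-v_i(a)$. This quantity is nonnegative, and it is at least $\phi_i^r-v_i(a)$ when $R_r\neq\emptyset$. When $R_r=\emptyset$, we have $d_i^r(a)=0$. In both cases,
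$$y_i+q_a\ge\omega_i(a)+d_i^r(a)\qquad(i\in P_r,\ a\in D_r).$$
Since $q$ is nonnegative on $H\setminus S$ and zero on $S\setminus H$, and $|S|=p$, we obtain
$$\sum_{i\in P_r}\omega_i(x_i)=\sum_{i\in P_r}y_i+\sum_{g\in H}q_g\ \ge\ \frac1p\sum_{i\in P_r}\sum_{a\in S}(y_i+q_a)\ \ge\ \operatorname{Avg}^{r-1}(P_r,S)+\Delta_r.$$
This proves the lemma. ∎

**A lower bound on the group's utility.** In Step 1, the mean of the maximized expression over $a\in S$ is $\operatorname{Avg}^{r-1}(P,S)$. To see this, condition a random matching on the good given to $i$. Applying this to each retiring member shows that, at the end of Step 1,
$$\sum_{i\in Q_r}\omega_i^{r-1}(x_i^{r-1})+\operatorname{Avg}^{r-1}(P_r,S)\ge\operatorname{Avg}^{r-1}(P_{r-1},S_{r-1}).$$
Combining this with (3) and shifting the index gives
$$\sum_{i\in P_r}\bigl(v_i(x_i^r)-d_i^r(x_i^r)\bigr)\ge M_r-\Delta_r+\Delta_{r+1}$$
for $1\le r<K$. The inequality also holds for $r=K$, because a maximum-weight matching has at least the average weight.

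Now sum over $r$. The $\Delta$ terms cancel, and goods picked in Step 4 have no shortfall. Hence
$$\sum_{i\in T}v_i(A_i)\ \ge\ \sum_{r=1}^K M_r+\sum_{i\in T}L_i^K+\sum_{r=1}^K\ \sum_{i\in T\setminus P_r}v_i(x_i^r).\tag{4}$$

**Part 1: envy between groups.** Consider another group, with size $w'$ and bundle $B'$. Let $h_j$ be the good it takes at time $j/w'$. For $1\le j<Kw'$, define
$$h(t)=h_j\qquad\text{for }t\in\Bigl[\tfrac{j-1}{w'},\tfrac j{w'}\Bigr).$$
On the remaining interval $[K-1/w',K)$, interpret every $v_i(h(t))$ as $0$. Then
$$\int_0^K v_T(h(t))\,dt=\frac{v_T(B'\setminus\{h_0\})}{w'}.\tag{5}$$
Whenever $h(t)$ is a good, it is taken strictly after time $t$. It is therefore available at every turn up to time $t$.

Set $P_0=T$ and $Q_1=\emptyset$. We claim that, for every round $r$,
$$\int_{r-1}^r v_{P_{r-1}}(h(t))\,dt\le M_r+\sum_{i\in Q_r}\phi_i^{r-2}.\tag{6}$$
For $i\in Q_r$ and $t\ge r-1$, we have $v_i(h(t))\le\phi_i^{r-2}$. This proves (6) if $P_r=\emptyset$.

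Otherwise, let $p=|P_r|$. List $S_r$ as $a_1,\dots,a_p$, with the recycled goods first and the fresh goods in the order they were taken. Split $[r-1,r)$ into consecutive half-open intervals $I_1,\dots,I_p$ of length $1/p$. We show that
$$v_{P_{r-1}}(h(t))\le v_{P_r}(a_j)+\sum_{i\in Q_r}\phi_i^{r-2}\qquad\text{for }t\in I_j.\tag{7}$$

*Case 1: $a_j$ is fresh.* Step 2 used $|D_r|$ turns, so $a_j$ was taken at the group's $j$-th turn of the round. That turn is at time $r-1+\frac{j-1}{w}\le r-1+\frac{j-1}{p}\le t$. The choice in Step 3 gives $v_{P_r}(h(t))\le v_{P_r}(a_j)$. Adding the bounds for the members of $Q_r$ gives (7).

*Case 2: $a_j$ is recycled.* Then $a_j$ was chosen in Step 3 of round $r-1$, so
$$v_{P_{r-1}}(h(t))\le v_{P_{r-1}}(a_j)=v_{P_r}(a_j)+v_{Q_r}(a_j).$$
Since $a_j\in R_{r-2}$, inequality (7) follows.

Integrating (7) over $I_j$ and summing over $j$ proves (6).

A member $i\notin P_{r-1}$ picked her favourite good in round $r-1$. Hence $v_i(h(t))\le v_i(x_i^{r-1})$ for $t\in[r-1,r)$. Adding these bounds to (6) and summing over the rounds gives
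$$\int_0^K v_T(h(t))\,dt\ \le\ \sum_{r=1}^K M_r+\sum_{r=2}^K\sum_{i\in Q_r}\phi_i^{r-2}+\sum_{r=1}^{K-1}\ \sum_{i\in T\setminus P_r}v_i(x_i^r).\tag{8}$$
The sets $Q_r$ are disjoint, and the retirement rule gives $\phi_i^{r-2}\le L_i^{r-2}\le L_i^K$ for $i\in Q_r$. So the right side of (8) is at most the right side of (4). By (5), this is inequality (1) with $X=\{h_0\}$.

**Part 2: envy between individuals.** We first show that every $i\in T$ satisfies
$$v_i(A_i)\ge\sum_{s\ge4}\phi_i^s.\tag{9}$$
Let $\rho\le K$ be the last round with $i\in P_\rho$. In each round $s>\rho$, she picks a good worth at least $\phi_i^s$. This proves (9) if $\rho\le3$.

Suppose $\rho\ge4$. She did not retire in round $\rho$, so $L_i^{\rho-2}<\phi_i^{\rho-2}$. By (2),
$$\sum_{s=1}^{\rho-2}v_i(x_i^s)\ \ge\ \sum_{s=2}^{\rho-1}\phi_i^s-L_i^{\rho-2}\ \ge\ \sum_{s=2}^{\rho-1}\phi_i^s-\phi_i^{\rho-2}.$$
Add her picks after round $\rho$, and drop the nonnegative values of $x_i^{\rho-1}$ and $x_i^\rho$. This gives
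$$v_i(A_i)\ \ge\ \sum_{s\ge2}\phi_i^s-\phi_i^{\rho-2}-\phi_i^\rho.$$
Since $\phi_i^{\rho-2}\le\phi_i^2$ and $\phi_i^\rho\le\phi_i^3$, inequality (9) follows.

Now let $j$ be an agent as in part 2, and list her goods in the order they were taken. For $s\ge6$, at most $s-1$ of them come from the first $s-2$ rounds. Her $s$-th good therefore lies in $R_{s-2}$. If $X$ consists of her first five goods, or all of them if she has fewer, then
$$v_i(A_j\setminus X)\le\sum_{s\ge6}\phi_i^{s-2}=\sum_{s\ge4}\phi_i^s\le v_i(A_i).$$
This completes the proof of Theorem 3.4. ∎

### 3.4 Group-Common Rankings

The additional individual envy arises only from disagreement inside groups.

**Proposition 3.7.** *Suppose that each group has an ordering of the goods along which all its members' values are nonincreasing. Then DARR returns an allocation that is $i$-EF1 and ex-ante $g$-WEF1.*

*Proof.* The first available good in the group's ordering is a favourite of every member. Hence any good maximizing $v_{P_r}$ is a favourite of every member of $P_r$. No exchange strictly improves the matching, so no good is ever recycled. Each $x_i^s$ is thus taken in round $s$ and satisfies $v_i(x_i^s)\ge\phi_i^s\ge v_i(x_j^{s+1})$ for every agent $j$ and every $s<K$. Summing over $s$ gives $v_i(A_i)\ge v_i(A_j\setminus\{x_j^1\})$. The group guarantee follows from Theorem 3.4. ∎

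## 4 Conclusions and Future Work

For additive valuations over goods, exact ex-ante $g$-WEF1 can always be achieved with individual envy of at most five goods. The bound does not depend on the number of groups, their sizes, or how much their members disagree.

The main open question is the smallest possible constant, which we now know lies between one and five. By Proposition 3.2, reaching one would require more than a unilateral picking strategy.

It would also be useful to know whether a constant suffices for chores, or for the reassignment-based notions of group envy in [5]. For chores, our retirement argument does not apply directly. It relies on a member's best available good bounding all her future losses from picking late, whereas the cheapest available chore gives no such bound.

## References

[1] N. Benabbou, M. Chakraborty, E. Elkind and Y. Zick. Fairness towards groups of agents in the allocation of indivisible items. *IJCAI*, 2019.

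[2] X. Bu, Z. Li, S. Liu, J. Song and B. Tao. Fair division with allocator's preference. *WINE*, 2023.

[3] M. Chakraborty, A. Igarashi, W. Suksompong and Y. Zick. Weighted envy-freeness in indivisible item allocation. *AAMAS*, 2020. arXiv:1909.10502.

[4] V. Conitzer, R. Freeman, N. Shah and J. W. Vaughan. Group fairness for the allocation of indivisible goods. *AAAI*, 2019.

[5] A. Deligkas, M. Fasoulakis, S. D. Ioannidis, A. Mancho and E. Markakis. Delegated fair division. arXiv:2607.27743, 2026.

[6] A. W. M. Dress and W. Wenzel. Valuated matroids: a new look at the greedy algorithm. *Applied Mathematics Letters* 3(2), 1990.

[7] R. J. Lipton, E. Markakis, E. Mossel and A. Saberi. On approximately fair allocations of indivisible goods. *EC*, 2004.

[8] M. Lucet, N. Benabbou, A. Beynier and N. Maudet. Multilevel fair allocation under additive preferences. arXiv:2608.24400, 2026.

[9] P. Manurangsi and W. Suksompong. Almost envy-freeness for groups: improved bounds via discrepancy theory. *Theoretical Computer Science* 930, 2022.

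[10] J. Scarlett, N. Teh and Y. Zick. For one and all: individual and group fairness in the allocation of indivisible goods. arXiv:2302.06958, 2023.

[11] L. S. Shapley and M. Shubik. The assignment game I: the core. *International Journal of Game Theory* 1, 1971.

[12] Y. Wang, J. Li, T. Wei, H. Chan and M. Li. Centralized group equitability and individual envy-freeness in the allocation of indivisible items. arXiv:2511.07984, 2025.

[13] X. Wu, C. Zhang and S. Zhou. Weighted EF1 allocations for indivisible chores. *EC*, 2023.

## Appendix A: Proof of Lemma 3.5

We follow the argument of Dress and Wenzel [6], and check that it is unaffected by goods disappearing between turns. Write $W(\cdot)=W^{r-1}(P_r,\cdot)$.

**An exchange inequality.** Let $Y,Y'$ be sets of $|P_r|$ goods, and let $z\in Y\setminus Y'$. Then some $b\in Y'\setminus Y$ satisfies
$$W(Y)+W(Y')\le W(Y-z+b)+W(Y'-b+z).\tag{10}$$
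To see this, take optimal matchings of $P_r$ onto $Y$ and onto $Y'$. In their symmetric difference, $z$ is an endpoint of an alternating path. Every member is covered by both matchings, so the other endpoint is a good $b\in Y'\setminus Y$. Swapping the two matchings along the path gives matchings onto $Y-z+b$ and $Y'-b+z$ with the same total weight.

**The induction.** Call a set *optimal* if it attains the maximum in Lemma 3.5. Call a good *settled* if it lies in $C$ or has been chosen as $z$ in an iteration of Step 2. Each good of $S\setminus C$ is processed only once, so settled goods never leave the current set. We show that some optimal set always contains all settled goods. This holds initially by the definition of optimality.

Consider an iteration with current set $H_0$ that processes $a$ and chooses $z$. Let $H_1=H_0-a+z$, and let $H^*$ be an optimal set containing the previously settled goods. If $z\in H^*$, there is nothing to prove. Otherwise, (10) gives $b\in H^*\setminus H_1$ with
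$$W(H_1)+W(H^*)\le W(H_0-a+b)+W(H^*-b+z).$$

The good $b$ lies in $E\setminus H_1$, and we claim that it was a candidate. If $b\in S$, then $b=a$ or $b\in S\setminus H_0$. If $b\notin S$, then $b$ is taken later in Step 2 or belongs to $R_r$, so it is available now.

The choice of $z$ therefore gives $W(H_0-a+b)\le W(H_1)$, and hence $W(H^*-b+z)\ge W(H^*)$. The good $b$ is not settled, since $b\notin H_1$. Also $z\in E$, since $z$ belongs to the final set $H$. Thus $H^*-b+z$ is optimal and contains all goods settled so far.

At the end of Step 2, all $|P_r|$ goods of $H$ are settled, so $H$ is optimal. ∎

## Appendix B: Proof of Proposition 3.2

Let $w_1=20$, $w_2=1000$, $T_3=\{1,2\}$ and $K=2$. We describe a good by its values to agents $1$ and $2$. There are $30$ copies of each of
$$(10,10),\quad(11,0),\quad(0,11),\quad(1,0),\quad(0,1).$$
Call these $150$ goods *valuable*. All other goods are of type $(0,0)$, and $T_1$ and $T_2$ take such goods unless stated otherwise.

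Group $T_3$ moves last among simultaneous turns, and its first three turns are at times $0$, $\frac12$ and $1$. Group $T_2$ has $499$ turns in each of the intervals $(0,\frac12)$ and $(\frac12,1)$. In every case below, it uses the second interval to remove all valuable goods not needed for the specified picks. Thus only the first two picks of $T_3$ can be valuable.

**Case 1: the first pick of $T_3$ is $(10,10)$.** Group $T_1$ takes $(11,0)$ at its last turn of round 1 and its first turn of round 2, and gives both copies to one agent. Group $T_2$ does the same with $(0,11)$. For $i$-EF1, both members of $T_3$ now need utility at least $11$. Each must therefore receive one of the first two picks, and the holder of $(10,10)$ falls short.

**Case 2: the first pick is of another type.** By symmetry, assume that it is worthless to agent $2$. During $(0,\frac12)$, group $T_1$ takes nine copies of $(10,10)$. Group $T_2$ takes the other copies of $(10,10)$ and all copies of $(0,11)$.

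If the second pick of $T_3$ is not $(0,1)$, then agent $2$ ends with utility $0$. Group $T_1$ gives two copies of $(0,1)$ to one agent, using the same turns as in Case 1, and $i$-EF1 fails.

If the second pick is $(0,1)$, then $U_3\le12$. Group $T_1$ takes $(11,0)$ at its ten turns in $(\frac12,1]$. For every $X\subseteq B_1$ with $|X|\le1$,
$$\frac{v_{T_3}(B_1\setminus X)}{w_1}\ge\frac{9\cdot20+10\cdot11-20}{20}=13.5>U_3.$$
So (1) fails. ∎
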